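# Contracting-Horizon Nonlinear MPC under Persistent Input Disturbances: Exact Arrival and the Least Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a predictive controller must measure and re-plan in order to bring a disturbed nonlinear plant within $\varepsilon$ of an equilibrium at a prescribed time. The plant is smooth and control-affine, has box input constraints, and satisfies the Lie algebra rank condition at the equilibrium. First, for any input disturbance smaller than the input bound, a contracting-horizon scheme arrives *exactly*, and $O(\ln(1/\varepsilon))$ measurements suffice for accuracy $\varepsilon$. This holds on an open dense subset of the largest possible set of initial states. Second, suppose that input disturbances and relative drift errors are bounded by $\kappa$, and that each plan has a fixed, sufficiently large number of constant pieces. As $\varepsilon\to0$ and then $\kappa\to0$, the least worst-case number of measurements is asymptotic to $\Gamma\ln(1/\varepsilon)/\ln(1/\kappa)$, where $\Gamma$ is an explicit Lie-bracket invariant. For feedback linearizable plants, $\Gamma$ is the harmonic number of the controllability index. In that case the same law governs the number of re-plannings, even with arbitrary plans and free continuous monitoring.

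## 1. Introduction

Event-triggered and self-triggered control replace periodic updates by updates made only when needed [2]. The idea is especially attractive in Model Predictive Control (MPC), where an update requires the solution of an Optimal Control Problem (OCP).

For disturbed nonlinear plants, the usual results give sufficient conditions for convergence to a neighbourhood of the origin [3,4]. Hashimoto, Adachi and Dimarogonas [1] obtained such a result without using the cost as a Lyapunov function. As in variable-horizon dual-mode MPC [5], they shorten the horizon after each solve, by $\alpha$ times the elapsed time. The state is measured only intermittently.

Their admissible disturbance is proportional to $(1-\alpha)\varepsilon_f e^{-L_fT_0^*}$, where $\varepsilon_f$ is the terminal radius, $L_f$ a Lipschitz constant and $T_0^*$ the initial time to go. It vanishes with the target radius, and they ask how it can be relaxed. Their simulations also show a trade-off between sensing and computing, but do not say how much of either is necessary.

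This paper addresses both questions for smooth control-affine plants that satisfy the rank condition at the target. The disturbance acts on the inputs and on the magnitude of the drift.

1. **The disturbance bound.** An input disturbance of any fraction $\kappa<1$ of the input bound can be rejected exactly at a prescribed time, with logarithmically many measurements. The initial states covered are open and dense in the set outside which no scheme can succeed (Theorem 3).

2. **The number of measurements.** Let $r_1<\dots<r_q$ be the bracket lengths at which new directions appear at the target, and set
$$\Gamma=1+\sum_{i=1}^{q-1}\Big(1-\frac{r_i}{r_{i+1}}\Big).$$
For small $\kappa$, about $\Gamma\ln(1/\varepsilon)/\ln(1/\kappa)$ measurements and solves suffice (Theorem 2). If plans have a bounded number of constant pieces, no adaptive choice of measurement times improves the constant $\Gamma$ (Theorem 5).

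3. **Sensing versus computing.** For a feedback linearizable plant with controllability index $r$, we have $\Gamma=1+\frac12+\dots+\frac1r$. Even continuous monitoring then cannot reduce the leading term of the worst-case number of solves (Theorem 4).

Earlier work has analysed the cost of one event in linear MPC [6] and optimal sampling schedules for linear plants [7]. Exact rejection of input disturbances is known for plants in normal form, by prescribed-time feedback [8] or higher-order sliding modes [10]. Limits in terms of feedback gain are studied in [9]. Integral sliding modes cancel input disturbances for more general plants and have been combined with MPC [11]. These exact results use continuous measurement. We know of no earlier sharp measurement count for the present problem.

Several ingredients are borrowed. Repeated open-loop steering is the method of Lucibello and Oriolo [12], and its combination with nilpotent approximations [13,14] is the closest antecedent of our construction. The correction used between solves is the extremal shift of Krasovskii and Subbotin [15]. The general lower bound is in the spirit of quantitative Sard theory [16].

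Section 2 formulates the problem and Section 3 proves feasibility. Section 4 gives the sampling strategy, whose convergence is analysed in Section 5. Section 6 proves the lower bounds, Section 7 gives examples, and Section 8 concludes.

**Notations.** We write $\|\cdot\|$ for the maximum norm, $H_r=\sum_{j=1}^r1/j$, $L=\ln(1/\varepsilon)$ and $\ell=\ln(1/\kappa)$. A *$p$-step input* is piecewise constant with at most $p$ pieces and arbitrary switching times. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$, and they depend on $\kappa$ only in statements about Mode B below.

## 2. Problem formulation

### 2.1 Dynamics and control objective

Consider
$$\dot x=(1+w_0)f_0(x)+\sum_{i=1}^m(u_i+w_i)f_i(x),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
with $u(t)\in U=[-1,1]^m$. The disturbance $w=(w_0,\dots,w_m)$ is measurable, and $\|w(t)\|\le\kappa\le1$. Its component $w_0$ is a relative error in the drift.

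**Assumption 1.** The fields $f_0,\dots,f_m$ are $C^\infty$ and globally Lipschitz, and $f_0(0)=0$. Their iterated Lie brackets, evaluated at $0$, span $\mathbb R^n$.

This assumption holds throughout. Neither stabilizability nor local controllability is required.

Let $D^j$ be the span at $0$ of the brackets of length at most $j$, where each $f_i$ has length one and $D^0=\{0\}$. The *weights* $r_1<\dots<r_q=r$ are the integers $j$ with $D^j\ne D^{j-1}$. Necessarily $r_1=1$, since otherwise every bracket would vanish at $0$. We put $r_{q+1}=\infty$.

**Definition 1 (Schemes and counts).** Fix $T>0$. A scheme *achieves accuracy $\varepsilon$* if $\|x(T)\|\le\varepsilon$ for every admissible disturbance.

- An *intermittent scheme* measures the state at times $0=t_0<t_1<\cdots$. At $t_k$ it uses the measurements so far to choose $t_{k+1}$ and the input on $[t_k,t_{k+1})$. Let $N_p(\varepsilon,\kappa)$ be the least worst-case number of measurements in $[0,T)$ that achieves accuracy $\varepsilon$ when these inputs are $p$-step.
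- A *monitored scheme* observes the state continuously. At each solve it issues an arbitrary measurable open-loop plan, which runs until the next solve. Plans and solve times may depend on the past in any non-anticipating way. Let $M(\varepsilon,\kappa)$ be the least worst-case number of solves that achieves accuracy $\varepsilon$.

Clearly $M\le N_p$.

For $0<\gamma\le1$, let $X_\gamma(T)$ be the set of states that the undisturbed plant can steer to $0$ at time $T$ with inputs in $\gamma U$. Let $X^\circ_\gamma(T)$ be the subset for which this can be done by a *regular* step input. This means that its values lie in $(-\gamma,\gamma)^m$ and that the derivative of the final state with respect to the values and switching times is onto.

**Lemma 1.** The set $X_\gamma(T)$ is compact. The set $X_\gamma^\circ(T)$ is nonempty, open in $\mathbb R^n$ and dense in $X_\gamma(T)$. If the linearization at $0$ is controllable, then $X_\gamma(T')\subset X_\gamma^\circ(T)$ for all $T'<T$.

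The proof is in the Appendix.

### 2.2 Terminal sets and optimal control problem

We use the standard theorem on privileged coordinates [14,17].

**Lemma 2.** There are local coordinates $z$ centred at $0$, and integers $\nu_1,\dots,\nu_n$ whose set of values is $\{r_1,\dots,r_q\}$, with the following properties. Put $\delta_sy=(s^{\nu_1}y_1,\dots,s^{\nu_n}y_n)$. Then
$$f_i^s(y):=s\,\delta_s^{-1}f_i(\delta_sy)=f_i^0(y)+O(s)$$
in $C^1$ on compact sets. The $j$th component of $f_i^0$ is a polynomial in the coordinates $y_l$ with $\nu_l<\nu_j$. The brackets of $f_0^0,\dots,f_m^0$ span $\mathbb R^n$ at every point.

Near $0$ we identify a state with its coordinates $z$. If $z(\cdot)$ solves (1), then $y(\tau)=\delta_s^{-1}z(t+s\tau)$ solves (1) with the fields $f_i^s$. We call this the *scaled plant*, and the case $s=0$ the *limit plant*.

The limit plant is triangular, so its solutions exist for all time. Gronwall's inequality then gives the following fact.

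**(G)** For small $s$, scaled solutions starting in a given bounded set stay uniformly bounded for $|\tau|\le1$. They depend Lipschitz continuously on $(u,w)\in L^\infty$, and they lie within $Cs$ of the corresponding limit solutions.

The next lemma replaces the local stabilizing controller of dual-mode MPC. It is also proved in the Appendix.

**Lemma 3.** For each $\gamma\in(0,1]$ there are $y^*\in\mathbb R^n$, $\rho>0$ and $p_1$ such that the following holds for all small $s$. If $\|y-y^*\|\le\rho$ and $\|y'\|\le\rho$, then a $p_1$-step input in $\gamma U$ steers the undisturbed scaled plant from $y$ to $y'$ in unit time.

Fix $\gamma$ and $x_0\in X_\gamma^\circ(T)$. By the implicit function theorem, there is $p_0\ge p_1$ such that every state near $0$ can be reached from $x_0$, at every time near $T$, by a $p_0$-step input in $\gamma U$. Choose $T_1<1$ so small that this applies to the state $\delta_{T_1}y^*$ and to all times in $[T-2T_1,T]$. We also require that (G) and Lemma 3 apply for $s\le T_1$.

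Let $\varphi_s(z,u,w)$ be the state reached from $z$ after time $s$. After decreasing $T_1$ if necessary, Gronwall's inequality and (G) give constants $C_1,C_2$ with
$$\|\varphi_s(\delta_sy+e,u,w)-\varphi_s(\delta_sy,u,w)-e\|\le C_1s\|e\|, \tag{2}$$
$$\big|[\varphi_s(\delta_sy,u,w)-\varphi_s(\delta_sy,u,0)]_i\big|\le C_2\kappa s^{\nu_i}. \tag{3}$$
These hold for $s\le T_1$, $\|y-y^*\|\le\rho$ and $\|e\|\le\bar E$, where $\bar E>0$ is fixed.

The scheme has stages $k=0,\dots,K-1$, with $K\le\infty$. Stage $k$ starts at $t_k$ and lasts $T_k$. The horizons contract according to
$$T_{k+1}=\beta_kT_k\quad(k\ge1),\qquad 0<\beta_k\le\bar\beta:=\min\Big\{\frac12,\frac{\rho}{1+\|y^*\|}\Big\}. \tag{4}$$
We set $T_0=T-\sum_{1\le k<K}T_k$. Rule (4) is the horizon update of [1] with $\alpha=1-\beta_k$, in the case where each plan runs to its end.

Given tolerances $E_k\le\bar E$ with $E_0=E_1=0$, define for $k\ge1$
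$$c_k=\delta_{T_k}y^*,\qquad \Phi_k=\{\delta_{T_k}y+e:\ \|y-y^*\|\le\rho,\ \|e\|\le E_k\}.$$

**Problem 1 (OCP).** Fix $p\ge p_0$. At $t_k$, minimize
$$\int_{t_k}^{t_k+T_k}\big(\hat x^{\mathsf T}Q\hat x+u^{\mathsf T}Ru\big)\,dt$$
over $p$-step inputs in $\gamma U$. Here $\hat x$ is the undisturbed trajectory from $x(t_k)$, and its final coordinates must satisfy
$$\|\hat z(t_k+T_k)-c_{k+1}\|\le(1+C_1T_k)E_k. \tag{5}$$

Our results hold for *every feasible input*, so neither the cost nor the accuracy of its minimization matters.

## 3. Feasibility analysis

**Theorem 1.** Problem 1 is feasible at $t_0$, and it is feasible at $t_k$, $k\ge1$, whenever $x(t_k)\in\Phi_k$. In the latter case, suppose that for some weight $j$,
$$C_2\kappa\le\rho\beta_k^{\,j},\qquad E_{k+1}\ge(1+3C_1T_k)E_k+C_2\kappa\sum_{r_i>j}T_k^{r_i}. \tag{6}$$
Then every feasible input, applied in open loop, gives $x(t_{k+1})\in\Phi_{k+1}$.

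*Proof.* Feasibility at $t_0$ follows from the choice of $T_1$.

For $k\ge1$, write $z(t_k)=\tilde z+e$, where $\tilde z=\delta_{T_k}y$ as in the definition of $\Phi_k$. We have $c_{k+1}=\delta_{T_k}(\delta_{\beta_k}y^*)$ and $\|\delta_{\beta_k}y^*\|\le\rho$. Lemma 3 therefore gives an input that steers $\tilde z$ to $c_{k+1}$ in time $T_k$. By (2), the same input applied from $z(t_k)$ satisfies (5).

Now let $u$ be any feasible input. Using (5) once and (2) twice, we obtain
$$z(t_{k+1})=c_{k+1}+v+e',\qquad \|e'\|\le(1+3C_1T_k)E_k,$$
where $v=\varphi_{T_k}(\tilde z,u,w)-\varphi_{T_k}(\tilde z,u,0)$.

If $\nu_i\le j$, then (3) and (6) give $|v_i|\le\rho T_{k+1}^{\nu_i}$. These components fit in the box around $c_{k+1}$. Add the other components of $v$ to $e'$. By (3) and (6), the resulting vector has norm at most $E_{k+1}$. ∎

## 4. Intermittent sampling strategy

Condition (6) offers a choice. Correcting the coordinates of weight $j$ limits the contraction ratio to about $\kappa^{1/j}$. Once $T_k^j$ falls below the required accuracy, these coordinates can be abandoned, and the horizon can contract faster. Mode A uses this to minimize the count. Mode B adds a fixed number of measurements per stage in order to handle large disturbances.

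**Algorithm 1.** At each $t_k$, measure the state and compute a feasible input $u^*$ for Problem 1. Proceed in one of two modes.

**Mode A (small $\kappa$).** Take $\gamma=1$ and a small tolerance $\eta\ge0$.

(i) For $k\ge1$, let $j_k$ be the largest weight $j$ with $T_k^j>\eta$. Set $\beta_k=(C_2\kappa/\rho)^{1/j_k}$, and define $E_{k+1}$ by equality in (6) with $j=j_k$.

(ii) Let $K$ be the first index $k\ge1$ with $T_k\le\eta$, or $K=\infty$ if $\eta=0$.

(iii) Apply $u^*$ in open loop throughout each stage.

**Mode B (any $\kappa<1$).** Take $\gamma=1-\kappa$, $\beta_k=\bar\beta$, $E_k=0$ and $K=\infty$.

(i) In stage $0$, let $y=x$ and $g_i=f_i$. In stage $k\ge1$, let $y=\delta_{T_k}^{-1}z$ and $g_i=f_i^{T_k}$. Let $\hat y$ be the predicted trajectory in these coordinates.

(ii) Divide the stage into $J$ equal parts. Measure the state at the start of each part and compute
$$a_i=-\kappa\,\operatorname{sign}\langle y-\hat y,g_i(y)\rangle,\qquad i=1,\dots,m.$$

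(iii) Apply $u=u^*+a\in U$ on that part.

In both modes the measurement times can be computed in advance.

**Lemma 4.** In Mode B, suppose that $|w_0|\le\kappa_0$, and that $k=0$ or $x(t_k)\in\Phi_k$. At the end of stage $k$,
$$\|y-\hat y\|^2\le C(J^{-1}+\kappa_0),$$
where $C$ does not depend on $k$, $J$ or $\kappa_0$.

*Proof.* Use scaled time if $k\ge1$. The trajectories, the fields along them and their Lipschitz constants are bounded uniformly in $k$, by (G). With $e=y-\hat y$,
$$\tfrac12\tfrac{d}{d\tau}\langle e,e\rangle\le C\langle e,e\rangle+C\kappa_0+\sum_{i=1}^m(a_i+w_i)\langle e,g_i(y)\rangle .$$
If the inner products in the sum are frozen at the last measurement, each term is nonpositive because $|w_i|\le\kappa$. They change by at most $C/J$ before the next measurement. Since $e=0$ initially, Gronwall's inequality proves the claim. ∎

## 5. Convergence analysis

**Theorem 2.** Let $x_0\in X_1^\circ(T)$ and $p\ge p_0$. For all sufficiently small $\kappa$ and $\varepsilon$, Mode A with $\eta=c\varepsilon$ achieves accuracy $\varepsilon$, and
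$$M(\varepsilon,\kappa)\le N_p(\varepsilon,\kappa)\le q+1+\Gamma\,\frac{L+C}{\ell-C}. \tag{7}$$
With $\eta=0$ it achieves $x(T)=0$.

*Proof.* For small $\kappa$ we have $\beta_k\le\bar\beta$. The error in stage $0$ is at most $C\kappa\le\rho T_1^r$, so $x(t_1)\in\Phi_1$.

A weight $r_i$ contributes to the sum in (6) only when $T_k^{r_i}\le\eta$. Its contributions decrease geometrically, so their total is at most $2\eta$. Hence, for small $\kappa$,
$$E_k\le 2qC_2e^{6C_1T_1}\kappa\eta\le\eta.$$
Theorem 1 now gives $x(t_k)\in\Phi_k$ for every $k\ge1$.

If $\eta>0$, then $t_K=T$ and $\|z(T)\|\le(\|y^*\|+\rho+1)\eta$. This gives accuracy $\varepsilon$ for a suitable $c$. If $\eta=0$, then $t_k\to T$ and $x(t_k)\to0$.

To count the stages, put $L'=\ln(1/\eta)$. The stages with $j_k=r_i$ have $\ln(1/T_k)\in[L'/r_{i+1},L'/r_i)$. Each of them increases $\ln(1/T_k)$ by at least $(\ell-C)/r_i$. There are therefore at most
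$$1+\Big(1-\frac{r_i}{r_{i+1}}\Big)\frac{L'}{\ell-C}$$
such stages. Summing over $i$ and adding stage $0$ gives (7). ∎

**Theorem 3.** Let $0<\kappa<1$.

(a) Suppose that $x_0\in X^\circ_{1-\kappa}(T)$. There are $J$ and $\kappa_0>0$ such that Mode B gives $x(T)=0$ whenever $|w_0|\le\kappa_0$ and $|w_i|\le\kappa$ for $i\ge1$. Truncating the scheme gives accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ measurements and solves.

(b) Suppose that $x_0\notin X_{1-\kappa}(T)$. For small $\varepsilon$, no scheme of Definition 1 achieves accuracy $\varepsilon$, even if $w_0\equiv0$.

*Proof.* (a) By Lemma 4, we can choose $J$ and $\kappa_0$ so that $x(t_1)\in\Phi_1$ and the scaled error of each later stage is at most $\rho\bar\beta^{\,r}$. Such a stage ends with
$$|[z(t_{k+1})-c_{k+1}]_i|\le\rho\bar\beta^{\,r}T_k^{\nu_i}\le\rho T_{k+1}^{\nu_i}.$$
By induction and Theorem 1, every OCP is feasible and $x(t_k)\in\Phi_k$. Thus $x(T)=0$.

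The speed is bounded, so $\|x(t)\|\le C(T-t)$. Stop measuring at time $T-c\varepsilon$ and apply $u=0$ afterwards. For small $c$ this gives accuracy $\varepsilon$. Only $O(\ln(1/\varepsilon))$ stages have begun by then, each with $J$ measurements.

(b) The disturbance $w_i=-\kappa u_i$ is admissible and can be defined plan by plan. It reduces (1) to the undisturbed plant with inputs in $(1-\kappa)U$. The set that this plant can reach from $x_0$ at time $T$ is compact and does not contain $0$. ∎

**Remark 1 (The disturbance bound).** At $\kappa=1$ the disturbance can cancel the input, so the range $\kappa<1$ cannot be enlarged. If the linearization is controllable, Lemma 1 shows that (a) and (b) differ only by an arbitrarily small extension of $T$. The Lipschitz constant affects $J$ and $\kappa_0$, but imposes no further restriction on $\kappa$.

**Remark 2 (General additive disturbances).** Add to (1) an arbitrary term of norm at most $\eta$. In Mode A it moves the end of stage $k$ by at most $CT_k\eta$. Including this amount in $E_{k+1}$ keeps $E_k=O(\eta)$, so (7) remains valid. Thus an unstructured disturbance proportional to the target radius, as in [1], is tolerated in addition to $w$.

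## 6. Lower bounds

### 6.1 Monitored schemes

Recall that a smooth function $h$ with $h(0)=0$ has *relative degree* $r'$ at $0$ if two conditions hold. First, $L_{f_i}L_{f_0}^kh\equiv0$ near $0$ for all $i\ge1$ and $k<r'-1$. Second, $L_{f_i}L_{f_0}^{r'-1}h(0)\ne0$ for some $i\ge1$. Since $r_1=1$, a function of relative degree one always exists.

**Theorem 4.** Suppose that some function has relative degree $r'$ at $0$. Then, for all $\kappa,\varepsilon\in(0,1)$ and even if $w_0\equiv0$,
$$M(\varepsilon,\kappa)\ge \frac{H_{r'}L}{\ell+C}-C. \tag{8}$$

*Proof.* Consider a scheme that achieves accuracy $\varepsilon$. For $1\le\nu\le r'$, put $\zeta=L_{f_0}^{r'-\nu}h$. Near $0$, the derivatives $\zeta,\dots,\zeta^{(\nu-1)}$ are smooth functions of the state that vanish at $0$, and
$$\zeta^{(\nu)}=a(x)+\sum_{i\ge1}b_i(x)(u_i+w_i).$$
We may assume $b_1(0)\neq0$. At time $T-s$, every trajectory of the scheme is within $C(s+\varepsilon)$ of $0$. For small $s$ and $\varepsilon$, Taylor's formula at $T$ gives
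$$|\zeta(T-s)|\le C(s^\nu+\varepsilon). \tag{9}$$

Fix a history up to time $T-s$, where $s\le s_1$ and $\varepsilon\le c_1\kappa s^\nu$. The constants $s_1,c_1$ will be small. Put $s'=(c_1\kappa)^{1/\nu}s\le s/2$. We claim that one of the two continuations $w_1\equiv\pm\kappa$, with the other components zero, provokes a new solve by time $T-s'$.

Otherwise the same plan acts on both trajectories, and they differ by $O(\kappa s)$. Hence
$$(\zeta^+-\zeta^-)^{(\nu)}=2\kappa b_1(0)+O(\kappa s).$$
Integrating $\nu$ times gives $|\zeta^+-\zeta^-|\ge c\kappa s^\nu$ at time $T-s'$. By (9), this difference is at most $Cc_1\kappa s^\nu$. For small $c_1$ this is a contradiction, which proves the claim.

Put $\lambda=\ln(1/s)$ and $\ell'=\ln(1/(c_1\kappa))\ge1$. We may assume $L>\ell'$, since otherwise (8) is trivial. Let $\nu(\lambda)$ be the largest integer $\nu\in\{0,\dots,r'\}$ with $\nu\lambda\le L-\ell'$, and set
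$$\Psi(\lambda)=\int_0^\lambda\nu(\xi)\,d\xi.$$
Start at $s=s_1$ and apply the claim repeatedly, with $\nu=\nu(\lambda)$, until $\lambda>L-\ell'$. Since $\nu(\cdot)$ is nonincreasing, each solve increases $\Psi$ by at most $\ell'$. The initial value of $\Psi$ is at most $r'\ln(1/s_1)$, and its final value is $H_{r'}(L-\ell')$. This proves (8). ∎

With $r'=1$, Theorem 4 shows that the logarithmic order in Theorem 3 is optimal for every plant.

Now suppose that the plant is *feedback linearizable* at $0$. That is, in suitable coordinates and with $w_0=0$, it consists of integrator chains driven by $a(x)+b(x)(u+w)$, where $b(0)$ has full row rank. Let $r$ be the length of the longest chain, which is the controllability index.

Assign weight $j$ to each coordinate that is $j$ integrations away from the input. Every $f_i$ lowers weighted degree by at most one, so $D^j$ lies in the span of the axes of weight at most $j$. The brackets $\operatorname{ad}_{f_0}^kf_i(0)$ with $k<j$ span these axes. The weights are therefore $1,\dots,r$, and $\Gamma=H_r$. The end of the longest chain has relative degree $r$, so Theorems 2 and 4 match.

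**Corollary 1.** For a feedback linearizable plant, $x_0\in X_1^\circ(T)$, $p\ge p_0$, and small $\kappa,\varepsilon$,
$$\frac{H_rL}{\ell+C}-C\le M\le N_p\le\frac{H_rL}{\ell-C}+C .$$

**Remark 3 (Contraction versus disturbance).** With $\eta=0$, Mode A uses a constant $\alpha=1-\beta_k$ close to one and tolerates $\kappa=c(1-\alpha)^r$. For feedback linearizable plants, the claim in the proof of Theorem 4 shows that $\kappa\le C(1-\alpha)^r$ is necessary for exact arrival with open-loop stages. The trade-off between $\alpha$ and the disturbance noted in [1] thus has exponent exactly $r$.

### 6.2 General plants

The preceding argument does not extend to all plants. A controller may choose a plan along which a coordinate of high weight is insensitive to the disturbance to first order. The following theorem shows that, over many rounds, such choices do not improve the leading term.

**Theorem 5.** Let $x_0\in X_1^\circ(T)$ and fix $p\ge p_0$. Then
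$$\lim_{\kappa\to0}\liminf_{\varepsilon\to0}\frac{\ell\,N_p(\varepsilon,\kappa)}{L}=\lim_{\kappa\to0}\limsup_{\varepsilon\to0}\frac{\ell\,N_p(\varepsilon,\kappa)}{L}=\Gamma .$$

The proof has two parts. In one interval, the disturbance spreads the state over a cube of size $\kappa^d$. Then $b$ further measurements reduce the uncertainty in a given coordinate by at most a factor of order $\kappa^b$. The exponent $d$ does not depend on $b$, so its effect disappears as $b\to\infty$.

For $a\in\mathbb R^{m+1}$, let $e^a$ be the time-one map of $\sum_ia_if_i^0$. By triangularity, $e^a(y)$ is polynomial in $(a,y)$.

**Lemma 5 (Spreading).** There is an integer $d$, depending only on the plant, with the following property. Start the limit plant in a given bounded set, and apply any $p$-step input for a duration in $[1/2,1]$. The final states produced by admissible disturbances contain a cube of half-side $c\kappa^d$. The constant $c$ depends only on the plant, the bounded set and $p$.

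*Proof.* Some constant piece, with value $u$, has duration $\tau\ge1/(2p)$. Divide it into $n$ equal parts, use a constant disturbance $w^l$ on part $l$, and use zero disturbance elsewhere. This piece maps $y$ to
$$G(y,a)=e^{a^n}\circ\dots\circ e^{a^1}(y),\qquad a^l=\frac{\tau}{n}\big((1,u)+w^l\big).$$
The vector $a=(a^1,\dots,a^n)$ ranges over a cube of half-side $\sigma=\kappa\tau/n$.

Let $P=\det(D_aG\,D_aG^{\mathsf T})$, and let $d_0$ bound its degree in $a$. For a bracket-generating family, from any starting point, some composition of $n$ of its flows has rank $n$ as a function of the times [19]. Hence $P(y,\cdot)\not\equiv0$ for every $y$.

By compactness, the largest Taylor coefficient of $P(y,\cdot)$ at the centre of the cube is uniformly bounded away from zero. By equivalence of norms on polynomials, $P\ge c\sigma^{d_0}$ somewhere in the concentric cube of half the size. At that point the least singular value of $D_aG$ is at least $c\sigma^{d_0/2}$.

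The second derivatives of $G$ are bounded. The quantitative inverse function theorem therefore puts a cube of half-side $c\sigma^{d_0+1}$ in the image. The remaining pieces act by diffeomorphisms of uniformly bounded distortion. Take $d=d_0+1$. ∎

We next use standard facts from semialgebraic geometry [20]:

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- Semialgebraic functions are $C^1$ outside a closed null set, and those of one variable grow at most polynomially at infinity.

Estimates like the following are familiar in tame geometry. We include a proof.

**Lemma 6.** Let $g(\pi,\theta)$ be a real semialgebraic function on $\Pi\times[-1,1]^D$, and let $\sigma>0$. There is a constant $C$ such that, for every $\pi$, the following holds outside a set of $\theta$ of measure at most $\sigma$: the function $g(\pi,\cdot)$ is differentiable and $\|\nabla_\theta g\|\le C|g|$.

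*Proof.* By Fubini's theorem it suffices to treat $D=1$, absorbing the other variables into $\pi$.

Consider the numbers $R>0$ for which there are $\pi$ and an interval $[a,b]$ on which $g$ is $C^1$, has no zero, and satisfies $(b-a)|g'|\ge R|g|$. Suppose that these numbers are unbounded. We can then select $\pi,a,b$ semialgebraically as functions of $R$. This makes
$$\max\{|g(b)/g(a)|,\ |g(a)/g(b)|\}\ge e^R$$
a semialgebraic function of $R$, contradicting polynomial growth. So these numbers are bounded by some $R_0$.

The set where $g$ is $C^1$ and $|g'|>C|g|>0$ has a number of components bounded independently of $\pi$ and $C$. Each component has length at most $R_0/C$. The points where $g$ is not $C^1$, or where $g=0\ne g'$, form a null set. Taking $C$ large proves the lemma. ∎

Fix a coordinate index $i$, integers $b,p$ and a compact cube $\mathcal K$. For a cube $\mathcal Q\subset\mathcal K$ of half-side $\sigma$, consider the following game.

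The disturbance first chooses $y\in\mathcal Q$. In each round $k=1,\dots,b$, the controller sees all earlier moves and chooses $\tau_{kl}\in[0,1]$ and $u_{kl}\in U$ for $l=1,\dots,p$. The disturbance then chooses $\theta_{kl}\in[-1,1]^{m+1}$. The state is moved successively by the maps $e^{a_{kl}}$, where
$$a_{kl}=\tau_{kl}\big((1,u_{kl})+\kappa\theta_{kl}\big).$$
Let $F(y,a)$ be the $i$th coordinate of the final state.

**Lemma 7.** If the controller can guarantee $|F|\le\omega$, then $\omega\ge c\sigma\kappa^b$. The constant $c$ depends only on the plant, $\mathcal K$, $b$ and $p$.

*Proof.* Let $\bar y$ be the centre of $\mathcal Q$, and put $\pi=(\bar y,\sigma,\kappa,\omega)$. Since $F$ is polynomial, the winning positions at each round form a semialgebraic set, jointly with $\pi$. Selecting a winning move in each round gives a single semialgebraic family of strategies that wins for every $\pi$ for which winning is possible. No regularity of the original strategy is needed.

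Write $y=\bar y+\sigma\theta_0$, and let $\theta=(\theta_0,\dots,\theta_b)$ collect all moves of the disturbance. Under the selected strategy, $\tau_{kl}$ and $u_{kl}$ are functions of $\theta_0,\dots,\theta_{k-1}$. The outcome $W(\theta)=F(y,a)$ satisfies $|W|\le\omega$.

Apply Lemma 6 to these finitely many functions. It gives a point $\theta$ at which they are all differentiable and
$$\|\nabla W\|\le C\omega,\qquad\|\nabla\tau_{kl}\|\le C\tau_{kl},\qquad\|\nabla u_{kl}\|\le C,$$
with $C$ independent of $\pi$. At this point define
$$S_k=\sum_l\tau_{kl}\,\|\partial F/\partial a_{kl}\|.$$

We have $\partial a_{kl}/\partial\theta_{kl}=\kappa\tau_{kl}I$. The move $\theta_{kl}$ affects no other increment of round $k$ or of an earlier round. The derivative of a later increment $a_{k'l'}$ with respect to it has norm at most $C\tau_{k'l'}$. The same bound holds for derivatives with respect to $\theta_0$. The chain rule therefore gives
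$$\kappa S_k\le C\Big(\omega+\sum_{k'>k}S_{k'}\Big),\qquad \sigma\Big\|\frac{\partial F}{\partial y}\Big\|\le C\Big(\omega+\sum_kS_k\Big).$$

Backward induction on the first inequality yields $\omega+\sum_kS_k\le(1+C/\kappa)^b\omega$. Finally, $\partial F/\partial y$ is a row of the Jacobian of a diffeomorphism, and $(y,a)$ ranges over a compact set. Its norm is thus bounded below by a positive constant. The second inequality now proves the lemma. ∎

*Proof of Theorem 5.* The upper bound is Theorem 2. For the lower bound, fix $b$ and an intermittent $p$-step scheme that achieves accuracy $\varepsilon$.

*Step 1: location of the state.* Take any state that the scheme can visit at time $T-s$, and continue with zero disturbance. Integrate the resulting input backwards from $0$ at time $T$. For small $s$ and $\varepsilon$, Gronwall's inequality and (G) give
$$z(T-s)=\delta_s\tilde y+O(\varepsilon),\qquad\|\tilde y\|\le C. \tag{10}$$

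*Step 2: one block of measurements.* Put $B=c_1\kappa^{b+d}$, where $c_1>0$ is small and does not depend on $\kappa$ or $\varepsilon$. Suppose that a measurement occurs at time $T-s$, and that for some weight $\nu=\nu_i$,
$$s\le B,\qquad\varepsilon\le Bs^\nu. \tag{11}$$
We claim that one of the following holds:

(A) The next measurement has time to go at least $s/2$.

(B) For some disturbance, the $(b+1)$st subsequent measurement has time to go $s'\ge B^{1/\nu}s$.

Suppose that both fail. If the scheme reaches $T$ sooner, we set $s'=0$ and give the missing intervals zero length. Run the limit plant from the point $\tilde y$ of (10), with the same input and disturbance as the true plant and with time scaled by $s$.

Since (A) fails, the first interval has scaled length at least $1/2$. By Lemma 5, the disturbance can place the limit state anywhere in a cube of half-side $c\kappa^d$. Fix one such disturbance for each point of the cube. The responses of the scheme in the next $b$ intervals then define a strategy in the game of Lemma 7.

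At the end of these intervals, (10) gives $|z_i|\le C(s'^\nu+\varepsilon)$. The true trajectory is within $C\varepsilon$ of the one that starts at $\delta_s\tilde y$. After scaling, the latter is within $Cs$ of the limit trajectory. The strategy therefore guarantees
$$|F|\le C\big((s'/s)^\nu+\varepsilon/s^\nu+s\big)\le3Cc_1\kappa^{b+d}.$$
For small $c_1$ this contradicts Lemma 7, which proves the claim.

*Step 3: counting.* Put $\ell'=\ln(1/B)$ and $\lambda=\ln(1/s)$. Let $\nu(\lambda)$ be the largest weight $\nu$ with $\nu\lambda\le L-\ell'$, or $0$ if there is none. Define $\Psi(\lambda)=\int_0^\lambda\nu(\xi)\,d\xi$. For $\lambda\ge L-\ell'$,
$$\Psi(\lambda)=(L-\ell')\sum_{i=1}^qr_i\Big(\frac1{r_i}-\frac1{r_{i+1}}\Big)=\Gamma(L-\ell').$$

Grant the scheme a free measurement at $\lambda=\ell'$, where $\Psi\le r\ell'$. From there, apply Step 2 repeatedly with $\nu=\nu(\lambda)$. Condition (11) holds as long as $\lambda\le L-\ell'$.

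In case (A), one measurement increases $\Psi$ by at most $r\ln2$. In case (B), $b+1$ measurements increase it by at most $\ell'$. For small $\kappa$ we have $r\ln 2\le\ell'/(b+1)$, and so
$$N_p\ge\frac{b+1}{\ell'}\big(\Gamma(L-\ell')-r\ell'\big).$$
Since $\ell'=(b+d)\ell+\ln(1/c_1)$, letting $\varepsilon\to0$ and then $\kappa\to0$ gives the lower bound $\Gamma(b+1)/(b+d)$. Letting $b\to\infty$ completes the proof. ∎

**Remark 4 (Scope).** Theorem 5 counts measurements, keeps $p$ fixed, and lets the disturbance use the drift error $w_0$. The last condition is vacuous for driftless plants. Corollary 1 removes all three restrictions for feedback linearizable plants. We do not claim that they can be removed in general.

## 7. Examples

The simulation example of [1], taken from [21], has
$$f_0(x)=Ax,\qquad f_1(x)=v+Nx,$$
where
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad v=\mu\begin{pmatrix}1\\1\end{pmatrix},\qquad N=(1-\mu)\begin{pmatrix}1&0\\0&-4\end{pmatrix},$$
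and $\mu=0.8$. Normalizing its input bound does not change the weights.

Since $Av=v$, the linearization is uncontrollable, and $[f_0,f_1](0)=-v$ adds no direction. At length three,
$$[f_1,[f_0,f_1]](0)=2Nv-ANv=\mu(1-\mu)\begin{pmatrix}6\\-9\end{pmatrix},$$
which is independent of $v$. The weights are therefore $1$ and $3$.

By Theorem 3, this plant can be brought exactly to the origin from $X^\circ_{1-\kappa}(T)$ for every $\kappa<1$. By Theorem 5, its measurement constant is $5/3$. The table lists some other values.

| Plant | Weights | $\Gamma$ |
|---|---|---|
| Fully actuated first-order plant | $1$ | $1$ |
| Double integrator, unicycle | $1,2$ | $3/2$ |
| Example of [1] | $1,3$ | $5/3$ |
| Four-state chained form | $1,2,3$ | $11/6$ |
| Chain of $n$ integrators | $1,\dots,n$ | $H_n$ |

## 8. Conclusions

For smooth control-affine plants satisfying the rank condition, a contracting horizon with suitably scaled terminal sets gives exact arrival under persistent input disturbances. Any disturbance below the input bound is allowed, on an open dense subset of the largest possible set of initial states.

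For small disturbances and plans with a bounded number of steps, the least number of measurements is determined to leading order by the Lie brackets at the target. A schedule computed in advance attains it. For feedback linearizable plants, additional sensing cannot reduce the leading worst-case number of solves. The corresponding constant for continuously monitored general plants remains open.

## Appendix. Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** Compactness follows from Filippov's theorem for the time-reversed plant.

Since $f_0(0)=0$, the ideal generated by $f_1,\dots,f_m$ in the Lie algebra has full rank at $0$. The strong accessibility theorem [18] states that, under this condition, the states reachable from $0$ at any fixed positive time by step inputs in $(-\gamma,\gamma)^m$ form a set with nonempty interior. Apply it to the time-reversed plant.

The resulting set is a countable union, over the number of steps, of images of smooth maps of the values and switching times. By Sard's theorem, one of these maps has a regular point. The flow is a diffeomorphism, so the corresponding forward input is regular. Thus $X_\gamma^\circ(T)\neq\emptyset$ for every $T>0$. Openness follows from the implicit function theorem.

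For density, take an input that steers $x\in X_\gamma(T)$ to $0$. On $[0,T-h]$, approximate it in $L^1$ by a step input with values in $(-\gamma,\gamma)^m$. On $[T-h,T]$, replace it by a regular input that ends at $0$. Integrating backwards from $0$ gives a point of $X^\circ_\gamma(T)$. This point tends to $x$ as $h$ and the approximation error tend to zero.

If the linearization is controllable, the zero input is regular once it is divided into sufficiently many steps. Hence $X_\gamma^\circ(T-T')$ contains a neighbourhood of $0$. Any point of $X_\gamma(T')$ can be steered into this neighbourhood in time $T'$ by a step input with interior values. Concatenation proves the last claim. ∎

**Proof of Lemma 3.** The limit plant is complete, satisfies the rank condition, and has $f_0^0(0)=0$. The nonemptiness argument above therefore gives a point $y^*$ and a regular step input that steers it to $0$ in unit time. Let $p_1$ be its number of steps.

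Regard the final state as a function of the values and switching times of this input. By Lemma 2, changing the initial state from $y^*$ to $y$ and the fields from $f_i^0$ to $f_i^s$ perturbs this function in $C^1$ by an amount that tends to zero as $(y,s)\to(y^*,0)$. By the inverse function theorem, the perturbed maps all cover a fixed neighbourhood of $0$. ∎
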